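# Must Episodes Be as Long as the Horizon? The Sample Complexity of Horizon Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary Markov decision process with $S$ states, $A$ actions and total reward at most $1$, about $SA/\epsilon^2$ episodes suffice to learn an $\epsilon$-optimal policy, however long the planning horizon $H$ is. These guarantees use episodes of length $H$. We ask what happens when training episodes stop after $T=(1-\rho)H$ steps, while the policy is still evaluated over $H$ steps.

We prove nearly matching upper and lower bounds. For long horizons and small $\epsilon$, the number of episodes needed is
$$\widetilde\Theta\left(\frac{SA}{\epsilon^2}\,(1-\rho^2)^{-S}\right).$$
Thus the last $1/\sqrt S$ fraction of the horizon can go unobserved at no cost in the rate, while doubling the horizon costs a factor $(4/3)^S$. The main tool is an extremal theorem: among all decision processes with $S$ states, the optimal probability of meeting a deadline falls fastest, as the deadline is shortened, for a line of $S$ geometric waits, up to logarithmic factors. The best previous comparison between horizons gives the factor $(1-\rho)^{-S}$, which is about $e^{\sqrt S}$ where ours is constant.

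## 1 Introduction

Zhang, Ji and Du (2021) showed that a long planning horizon adds little to the sample complexity of tabular reinforcement learning (RL). Their algorithm, MVP, finds an $\epsilon$-optimal policy in $\widetilde O(SA/\epsilon^2+S^2A/\epsilon)$ episodes. The leading term is the sample complexity of contextual bandits.

In this result $H$ has two roles. It is the number of steps over which the policy is evaluated, and it is also the number of steps observed in each episode. A longer horizon therefore comes with longer experiments. In practice the two lengths often differ, because training runs are cut off by a time limit that the deployed policy does not face (Pardo et al., 2018). This raises the following question.

> **How many short episodes are needed to learn a near-optimal policy for a longer horizon?**

If the dynamics may change from step to step, no number suffices. MVP, however, is built for stationary dynamics. There every reachable state is reachable within $S-1$ steps, so episodes of length $T\ge S$ eventually reveal everything that matters for any horizon. The cost comes from states that are likely to be reached by step $H$ but unlikely to be reached by step $T$. We determine this cost.

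### 1.1 Main Results

Throughout, $2S\le T\le H$, and $\rho=1-T/H$ is the unobserved fraction of the horizon. Let $\mathrm{kl}$ be the binary relative entropy, and put
$$I_t(q)=t\cdot\mathrm{kl}(S/t,\,q).$$
Consider a line of $S$ states, each of which is left with probability $q\le S/t$ per step. It is crossed within $t$ steps with probability roughly $e^{-I_t(q)}$. For $p\in(0,1]$, let $q(p)\in(0,S/H]$ solve $e^{-I_H(q)}=p$, and define
$$\Phi(p)=e^{-I_T(q(p))},\qquad \Psi(\epsilon)=\max_{\epsilon\le p\le1}\frac{p^2}{\Phi(p)} .$$
So a line that is crossed by step $H$ with probability about $p$ is crossed by step $T$ with probability about $\Phi(p)$. The function $\Psi$ turns out to be the price of extrapolation.

**Theorem 1.** *Under Assumption 1 of Section 2, there is an absolute constant $c>0$ such that, for $\epsilon,\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal policy for horizon $H$ with probability $1-\delta$ after*
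$$\widetilde O\left(\frac{SA}{\epsilon^2}\,\Psi(c\epsilon)+\frac{S^2A}{\Phi(c\epsilon)}\right)$$
*episodes of length $T$.*

Here $\widetilde O$ hides factors polylogarithmic in $H$, in $1/\delta$ and in the bound itself. For $T=H$ we have $\Phi(p)=p$ and $\Psi=1$, which recovers the bound of MVP. The second term is at most $O(S)$ times the first, and it is of lower order as $\epsilon\to0$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $A\ge2$ and $\epsilon'=C\epsilon\sqrt{\ln(e/\epsilon)}\le1$. An algorithm that is $\epsilon$-optimal with probability $0.9$ on all MDPs with $S+2$ states needs*
$$\Omega\left(\frac{SA}{\epsilon^2}\cdot\frac{\Psi(\epsilon')}{\ln^2(e\Psi(\epsilon')/\epsilon)}\right)$$
*episodes of length $T$. This holds even if the total reward lies in $\{0,1\}$ almost surely.*

Evaluating $\Phi$ and $\Psi$ gives explicit rates.

**Corollary 3.** *Let $S\ge4$, $A\ge2$, $T\ge S^2$ and $\rho\le\rho_0<1$. Constants may depend on $\rho_0$. Let $K^*$ be the minimax number of episodes for success probability $0.9$.*

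1. *If $\epsilon\le c(1-\rho)^S/S$, then $K^*=\widetilde\Theta\big(SA\epsilon^{-2}(1-\rho^2)^{-S}\big)$.*
2. *If $\rho\le1/\sqrt S$ and $\epsilon\le c/S^2$, then $K^*=\widetilde\Theta(SA/\epsilon^2)$. For every $\rho$ and every $\epsilon\le c$, we have $K^*=\widetilde\Omega(SA\epsilon^{-2}e^{S\rho^2/2})$.*
3. *For a constant $\epsilon\le c$, we have $K^*=\widetilde\Theta(A)\cdot\exp\big(S(\ln\frac1{1-\rho}-\rho)\pm O(\sqrt S)\big)$.*

Two consequences are worth stating.

- **There is a threshold at $\rho\approx1/\sqrt S$.** Below it the contextual bandit rate survives. Once $\rho\gg\sqrt{\log S/S}$, the sample complexity is superpolynomial in $S$.
- **The base of the exponential is exact.** Doubling the horizon costs $(4/3)^S$ at high accuracy and $(2/\sqrt e)^{S+o(S)}$ at constant accuracy.

| Result | Episode length | Leading term as $\epsilon\to0$ |
|---|---|---|
| MVP (Zhang, Ji and Du, 2021) | $H$ | $SA/\epsilon^2$ |
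| Zhou et al. (2026) | $H$ | $SA/\epsilon^2$, with no $\log H$ |
| Algorithm 1, analyzed with the horizon comparison of Zhou et al. | $(1-\rho)H$ | $SA\epsilon^{-2}(1-\rho)^{-S}$ |
| **Theorem 1** | $(1-\rho)H$ | $SA\epsilon^{-2}(1-\rho^2)^{-S}$ |
| **Theorem 2** (lower bound) | $(1-\rho)H$ | $SA\epsilon^{-2}(1-\rho^2)^{-S}$ |

*Table 1: Numbers of episodes in the setting of Corollary 3, without logarithmic factors.*

The upper bound rests on a structural theorem that involves no learning.

**Theorem 4.** *Take a stationary MDP with $S$ states and one additional absorbing goal. Let $u_t(s)$ be the largest probability, over all policies, of reaching the goal from $s$ within $t$ steps. If $u_H(s)\ge p>0$, then*
$$u_T(s)\ \ge\ \frac{c\,\Phi(p)}{\ln^{12}(e/\Phi(p))},$$
*where $c>0$ is an absolute constant.*

The line of $S$ waits shows that $\Phi$ cannot be improved, apart from logarithmic factors in $p$ and $\Phi(p)$ (Lemma 13). Cycles, actions and time-dependent policies do not produce a sharper dependence on the deadline.

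## 2 Preliminaries

**Notations.** We write $pv=\sum_ip_iv_i$, $\mathbb V(p,v)=pv^2-(pv)^2$ and $x_+=\max\{x,0\}$, and we use $1/0=\infty$. The letters $c,C$ denote positive constants whose values may change from line to line. They are absolute except in Corollary 3.

**Episodic Reinforcement Learning.** A stationary Markov decision process (MDP) has $S$ states, $A$ actions, transition laws $P_{s,a}$, reward laws with means $r(s,a)$, and an initial distribution $\mu$. All these laws are unknown. A policy chooses an action from the current state and step. The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ always refer to the planning horizon $H$, and they vanish at $h=H+1$.

**Assumption 1.** Rewards lie in $[0,1]$, and $V_1^*(s)\le1$ for every state $s$.

This holds if rewards are nonnegative and their sum over $H$ steps is at most $1$ from every starting state. It implies $0\le V_h^*\le1$ for all $h$.

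**Sample Complexity.** The agent runs $K$ episodes with adaptively chosen policies. Each starts from $\mu$ and ends after $T$ transitions. The agent then outputs an $H$-step policy $\hat\pi$, which is *$\epsilon$-optimal* if $\mu(V_1^*-V_1^{\hat\pi})\le\epsilon$. The lower bound also allows randomized and history-dependent policies.

## 3 Background and Related Work

**Horizon-Free Bounds.** Jiang and Agarwal (2018) asked whether the sample complexity must grow polynomially with $H$. Wang et al. (2020) showed that it need not, and MVP attained the bandit rate up to logarithms. Li, Wang and Yang (2021) and Zhang, Ji and Du (2022) removed the remaining $\log H$, at a cost in $S$ and $A$. Zhou et al. (2026) removed it while keeping the optimal leading term. Chen (2026) showed that some slowly growing factor above the bandit regret is unavoidable. All of these works take $T=H$.

**Comparing Horizons.** The proofs that remove $\log H$ compare values at different horizons. The sharpest such comparison that we know is due to Zhou et al. (2026). They show that the optimal $t$-step value satisfies $f(t)\le\frac t{t-S}f(t-1)$, so that
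$$f(H)\le\binom HS\binom TS^{-1}f(T)\approx(1-\rho)^{-S}f(T).\tag{1}$$
A related bound for hitting times of Markov chains is due to Norris, Peres and Zhai (2017). Up to a constant, the ratio in (1) is the limit of $p/\Phi(p)$ as $p\to0$. Theorem 4 gives the whole curve.

For uncontrolled continuous-time chains, Aldous and Shepp (1987) proved that a line of equal exponential waits has the smallest coefficient of variation. O'Cinneide (1991) extended this to the convex order. Theorem 4 is a counterpart for tail probabilities under optimal control. Its proof borrows an idea from Aldous and Shepp: a martingale that must cover a given range using few states has to make large jumps.

**Learning from Short Trajectories.** Myers, Ji and Eysenbach (2025) study generalization from nearby goals to distant ones. Nidadala and Guthi (2026) give examples in which truncated offline data lose essential information. We know of no earlier minimax bounds for episodes shorter than the planning horizon.

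## 4 Main Algorithm

The algorithm explores without using rewards and then plans in the empirical model. This two-phase design is standard in reward-free RL (see Zhang, Du and Ji, 2021), and exploration bonuses of order $1/n$ are due to Ménard et al. (2021). Our contribution is to show that it extrapolates at the optimal rate.

Let $\iota=\ln(8S^2AKH^2/\delta)$. From the data collected so far, let $n(s,a)$ be the visit count, and let $\hat r(s,a)$ and $\hat P_{s,a}$ be the empirical reward and transition law. If $n(s,a)=0$, take $\hat r(s,a)=0$ and any distribution $\hat P_{s,a}$. Set
$$b(s,a)=\min\{1,\ 6S\iota/n(s,a)\}.$$

> **Algorithm 1: Explore Short, Plan Long**
>
> 1. For $k=1,\dots,K$:
>    - Set $W_{T+1}=0$. For $h=T,\dots,1$, compute
>    $$W_h(s)=\max_a\big\{b(s,a)+(1-b(s,a))\hat P_{s,a}W_{h+1}\big\}.$$
>    - Run a maximizing policy $\pi^k$ for $T$ steps. Then update $n$, $\hat r$, $\hat P$ and $b$.
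> 2. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
>    $$\hat V_h(s)=\max_a\min\big\{1,\ \hat r(s,a)+\hat P_{s,a}\hat V_{h+1}\big\}.$$
> 3. Return a maximizing policy $\hat\pi$.

Imagine that each visit to $(s,a)$ sets off an alarm with probability $b(s,a)$. The exploration phase maximizes the estimated probability of an alarm. The algorithm uses $O(S^2A(KT+H))$ arithmetic operations.

## 5 Technique Overview

**Main Difficulty.** Suppose a region is reached by step $H$ with probability $p$. It must be learned to accuracy $\epsilon/p$, which takes about $(p/\epsilon)^2$ visits. If short episodes reach it with probability $p'$, then learning it costs $p^2/(\epsilon^2p')$ episodes. We must therefore bound $p^2/p'$. Inequality (1) is tight only for very rare regions, and these matter little.

The comparison cannot be made policy by policy, because a policy may idle until step $T$. Results for Markov chains do not apply directly either, because an optimal policy depends on the step and so induces a chain on $SH$ states. Discounting restores stationarity, but the discounted value may be dominated by a very fast and very unlikely route to the goal.

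**Technique 1: A Soft Deadline and Its Records.** We discount only the time spent after step $T$. Reaching the goal at time $\tau$ pays $e^{-\lambda(\tau-T)_+}$. Let $M_t$ be the value martingale of the optimal policy for this payoff.

Suppose that $u_T$ is much smaller than $M_0$. Then, on most of the trajectories that contribute to $M_0$, the value of each visited state decays at a rate close to $\lambda$ until it is negligible. Hence a state can rarely set more than one record of the process $\ln M_t+\lambda t$. This process must climb a known total distance using about $S$ records. Convexity then gives a differential inequality in $\lambda$, whose equality case is the line of $S$ waits.

**Technique 2: Uncertainty as a Goal.** We regard the alarm as a goal state. Exploration makes it hard to reach within $T$ steps, and Theorem 4 then limits how easily it can be reached within $H$ steps. We apply this at a geometric sequence of alarm sensitivities. An error that can arise only after an unlikely alarm is weighted by the probability of that alarm. This produces the factor $p^2/\Phi(p)$.

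## 6 Proof of Theorem 1

This section states the lemmas and derives Theorem 1 from them. The remaining proofs are in the appendix.

### 6.1 Comparing Two Deadlines

In the setting of Theorem 4, fix a starting state $s_0$ other than the goal, with $u_H(s_0)>0$. Let $\tau$ be the hitting time of the goal. For $\lambda>0$, define
$$\ell(\lambda)=-\ln\max_\pi\mathbb E_\pi e^{-\lambda(\tau-T)_+},\qquad y(\lambda)=\frac{\ell(\lambda)+\lambda T}{S}.$$

**Lemma 5.** *Let $0<\eta\le1/2$, and suppose $u_T(s_0)\le\eta^3e^{-\ell(\lambda)}$. Then $y=y(\lambda)$ satisfies*
$$(1-e^{-\lambda})\,T\le S(1-e^{-y})(1+5\eta y).\tag{2}$$
*If $y$ is differentiable at $\lambda$, then also*
$$(1-e^{-\lambda})\,y'\le(1-e^{-y})(1+5\eta y).\tag{3}$$

Theorem 4 follows by integrating (3), as shown in Appendix B.

### 6.2 From Short Coverage to Long Coverage

Define
$$\xi_h(s,a)=\big|\hat r(s,a)-r(s,a)+(\hat P_{s,a}-P_{s,a})V^*_{h+1}\big|.$$
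Let $v_h(s,a)$ be the variance of $r_h+V^*_{h+1}(s_{h+1})$ given $(s_h,a_h)=(s,a)$.

**Lemma 6.** *With probability $1-\delta/2$, the following hold after every episode, for all $h$ and all $(s,a)$ with $n=n(s,a)\ge1$:*
$$\sum_{s'}\Big(\sqrt{\hat P_{s,a,s'}}-\sqrt{P_{s,a,s'}}\Big)^2\le\frac{6S\iota}n,\qquad \xi_h(s,a)\le\sqrt{\frac{2v_h(s,a)\iota}n}+\frac{2\iota}n .$$

Call this event $\mathcal E$. For a kernel $P'$, a policy $\pi$ and costs $g_h(s,a)\ge0$, define the capped cost
$$\mathsf C^\pi_{P',t}(g)=\mathbb E_{P',\pi}\min\Big\{1,\sum_{h\le t}g_h(s_h,a_h)\Big\}.$$
When $g\le1$, define also the alarm probability
$$\mathsf W^\pi_{P',t}(g)=\mathbb E_{P',\pi}\Big[1-\prod_{h\le t}(1-g_h(s_h,a_h))\Big].$$
The expectations are over a fresh trajectory from $\mu$, with the data held fixed. Both quantities are monotone in $g$, and $\mathsf C/2\le\mathsf W\le\mathsf C$. Moreover, $\mathsf C$ is subadditive, and $\mathsf C(\alpha g)\le\alpha\mathsf C(g)$ for $\alpha\ge1$.

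**Lemma 7.** *On $\mathcal E$, if $b\le g\le1$, then $\mathsf W^\pi_{\hat P,t}(g)\le14\,\mathsf W^\pi_{P,t}(g)$. For any $g\ge0$, we have $\mathsf C^\pi_{\hat P,t}(g)\le28\,\mathsf C^\pi_{P,t}(g+b)$. Both statements remain true with $P$ and $\hat P$ exchanged.*

From now on, $n$, $b$ and $\xi$ denote the values after episode $K$.

**Lemma 8.** *There is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-\delta$ on which*
$$\max_\pi\mathsf C^\pi_{P,T}(b)\le CS^2A\iota^2/K.$$

The next lemma is where Theorem 4 is used.

**Lemma 9.** *Let $p\in(0,1]$, $m\ge6S\iota$ and $K\ge C\iota^{13}mSA/\Phi(p)$. On $\mathcal E'$, every policy $\pi$ satisfies*
$$\mathbb P_\pi\Big[\sum_{h\le H}\frac1{n(s_h,a_h)}>\frac1m\Big]\le4p .$$

### 6.3 Error Analysis

Let $\Gamma=\max_\pi\mathsf C^\pi_{P,H}(\xi+b)$.

**Lemma 10.** *On $\mathcal E$, we have $\mu(V_1^*-V_1^{\hat\pi})\le C\,\Gamma$.*

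**Lemma 11.** *For every policy, step $h$ and state $s$,*
$$\mathbb E\Big[\sum_{h'=h}^Hv_{h'}(s_{h'},a_{h'})\ \Big|\ s_h=s\Big]\le6.$$

**Putting All Together.** Let $\epsilon_0=c\epsilon$ and $J=\lfloor\log_2(1/\epsilon_0)\rfloor$. Put $p_i=2^i\epsilon_0$ and $m_i=6\iota^3(4^i+2^iS)$. Choose $K$ so that
$$K\ge C\iota^{16}\left(\frac{SA\,\Psi(\epsilon_0)}{\epsilon_0^2}+\frac{S^2A}{\Phi(\epsilon_0)}\right).$$
Since $\iota$ is logarithmic in $K$, such a $K$ exists within the bound of Theorem 1. It also gives $J+1=O(\iota)$.

For $0\le i\le J$, the definition of $\Psi$ gives $4^i/\Phi(p_i)\le\Psi(\epsilon_0)/\epsilon_0^2$. Since $\Phi(p)/p$ is nondecreasing (Lemma 14), we also have $2^i/\Phi(p_i)\le1/\Phi(\epsilon_0)$. Hence Lemma 9 applies to each pair $(p_i,m_i)$.

Work on $\mathcal E'$ and fix a policy. Let $\sigma_i$ be the first $h$ with $\sum_{h'\le h}1/n(s_{h'},a_{h'})>1/m_i$, or $H+1$ if there is none. Set $\sigma_{J+1}=1$. Then
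$$\sigma_{J+1}\le\sigma_J\le\dots\le\sigma_0,\qquad \mathbb P[\sigma_i\le H]\le4p_i\quad(0\le i\le J+1).$$

On the steps $\sigma_{i+1}\le h<\sigma_i$, the inverse counts sum to at most $1/m_i$. By Lemma 6 and the Cauchy–Schwarz inequality, the sum of $\xi+b$ over these steps is at most
$$\sqrt{\frac{2\iota}{m_i}\sum_{h\ge\sigma_{i+1}}v_h(s_h,a_h)}+\frac{8S\iota}{m_i}.$$
There are no such steps unless $\sigma_{i+1}\le H$. Conditioning at $\sigma_{i+1}$ and using Lemma 11, the expected sum is at most
$$4p_{i+1}\left(\sqrt{\frac{12\iota}{m_i}}+\frac{8S\iota}{m_i}\right)\le\frac{24\epsilon_0}{\iota}.$$
The steps from $\sigma_0$ onward add at most $\mathbb P[\sigma_0\le H]\le4\epsilon_0$ to the capped cost. Thus
$$\Gamma\le4\epsilon_0+24(J+1)\epsilon_0/\iota=O(\epsilon_0).$$
For small enough $c$, Lemma 10 completes the proof. ∎

## 7 Conclusion

We determined, up to logarithmic factors and an additive term, how many short episodes are needed to act well over a longer horizon. For long horizons the price is governed by the number of states and the unobserved fraction $\rho$. It is constant up to $\rho\approx1/\sqrt S$, and a line of geometric waits is the worst case throughout.

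Our upper bound keeps a polylogarithmic dependence on $H$, whose exponent we did not optimize. It also keeps an additive term, which reduces to the $S^2A/\epsilon$ term of MVP when $T=H$. We do not remove either, and we do not treat the range $S\le T<2S$.

## References

- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
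- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- V. Myers, C. Ji and B. Eysenbach. Horizon generalization in reinforcement learning. *ICLR*, 2025.
- U. K. Nidadala and V. B. Guthi. Horizon reduction as information loss in offline reinforcement learning. arXiv:2601.00831, 2026.
- J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing*, 2017.
- C. A. O'Cinneide. Phase-type distributions and majorization. *Annals of Applied Probability*, 1991.
- F. Pardo, A. Tavakoli, V. Levdik and P. Kormushev. Time limits in reinforcement learning. *ICML*, 2018.
- R. Wang, S. S. Du, L. F. Yang and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
- Z. Zhang, S. S. Du and X. Ji. Near optimal reward-free reinforcement learning. *ICML*, 2021.
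- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
- A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 2013.

## Appendix A. Technical Lemmas

**Lemma 12 (Bernstein's inequality).** *Take $n$ i.i.d. variables in $[0,B]$ with variance $v$. With probability $1-2e^{-\iota}$, their average is within $\sqrt{2v\iota/n}+B\iota/n$ of their mean.*

**Lemma 13 (Chernoff bound; Zubkov and Serov, 2013).** *Let $1\le k<t$ be integers, let $0<q\le k/t$, and put $x=t\,\mathrm{kl}(k/t,q)$. Then*
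$$\frac{c\,e^{-x}}{\sqrt{1+x}}\le\mathbb P\big[\mathcal N(0,1)\ge\sqrt{2x}\big]\le\mathbb P[\mathrm{Bin}(t,q)\ge k]\le e^{-x}.$$

For the next lemma, let
$$\beta(t)=t\ln t-S\ln S-(t-S)\ln(t-S),$$
and put
$$\Psi^*=e^{2\beta(H)-\beta(T)-\beta(2H-T)},\qquad\chi=\ln\tfrac1{1-\rho}-\rho .$$

**Lemma 14.**

- *(a) $\Phi(p)/p$ is nondecreasing and lies in $[e^{\beta(T)-\beta(H)},1]$.*
- *(b) $\Psi(\epsilon)\le\Psi^*$, with equality when $\epsilon\le1/\Psi^*$.*
- *(c) $S\chi\le\ln\frac1{\Phi(1)}\le\frac{S\chi}{1-S/T}$, and $\Phi(p)\ge p\,\Phi(1)\,e^{-\rho\sqrt{8S\ln(1/p)}}$.*
- *(d) If $T\ge S^2$, then $e^{\beta(H)-\beta(T)}=\Theta((1-\rho)^{-S})$ and $\Psi^*=\Theta((1-\rho^2)^{-S})$.*

*Proof.* Let $D=H-T$ and $q=q(p)$. We use the identities
$$I_t(q)=-\beta(t)-S\ln q-(t-S)\ln(1-q),\qquad \mathrm{kl}(a,q)=\int_q^a\frac{a-x}{x(1-x)}\,dx.\tag{4}$$

(a) By (4), $\Phi(p)/p=e^{\beta(T)-\beta(H)}(1-q)^{-D}$. This is nondecreasing in $q$, and hence in $p$. At $p=1$ it equals $\Phi(1)\le1$.

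(b) By (4), $p^2/\Phi(p)=\Psi^*e^{-I_{H+D}(q)}$. This is at most $\Psi^*$, with equality at $q_*=S/(H+D)$.

It remains to show that $e^{-I_H(q_*)}\ge1/\Psi^*$. Let $f(t)=I_t(q_*)$. Then $f(H+D)=f'(H+D)=0$, and $f''(t)=\frac1{t-S}-\frac1t$ is positive and decreasing. Therefore
$$f(H)\le\tfrac12D^2f''(H)\le f(H-D)-2f(H)+f(H+D)=\ln\Psi^*.$$

(c) For the first claim, apply the integral in (4) to $I_T(S/H)$ and use $1-S/T\le1-x\le1$.

The same integral gives $\ln(1/p)=I_H(q)\ge(S-Hq)^2/(2S)$. Since $S/H\le1/2$, the formula in (a) yields
$$\frac{p\,\Phi(1)}{\Phi(p)}=\Big(\frac{1-q}{1-S/H}\Big)^D\le e^{2\rho(S-Hq)}\le e^{\rho\sqrt{8S\ln(1/p)}}.$$

(d) We have $\beta(t)=S\ln(t/S)+(t-S)\ln(1+\frac S{t-S})$. The last term lies in $[S-1,S]$ when $t\ge\max\{S^2,2S\}$. ∎

## Appendix B. Missing Proofs in Section 6.1

### B.1 Proof of Lemma 5

Write the trajectory as $X_0=s_0,X_1,\dots$, with filtration $(\mathcal F_t)$. Set $u_t=0$ for $t<0$. Let $\phi(t)=e^{-\lambda(t-T)_+}$ with $\phi(\infty)=0$, and define
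$$U_t(s)=\max_\pi\mathbb E_\pi[\phi(t+\tau)\mid X_0=s].$$
The function $U_t$ is nonincreasing in $t$. For $t\ge T$ we have $U_t=e^{-\lambda(t-T)}U_T$, and the problem is a discounted one. So there is an optimal policy that is stationary from time $T$ on and is given by backward induction before $T$. Let $\mathbb P$ be its law.

Put $N=\max\{\tau,T\}$, and stop all processes at $N$. Then $M_t=U_t(X_t)$ is a bounded $\mathbb P$-martingale. It starts at $M_0=e^{-\ell(\lambda)}$ and ends at $\phi(\tau)$. Define
$$d\mathbb Q=\frac{\phi(\tau)}{M_0}\,d\mathbb P.$$
Under $\mathbb Q$, the time $N$ has exponential tails and $M_t>0$. If $Z_t$ is a nonnegative $\mathbb P$-supermartingale, then $Z_t/M_t$ is a $\mathbb Q$-supermartingale. In particular, $1/M_t$ is one.

We will show that
$$(1-e^{-\lambda})\,\mathbb E_{\mathbb Q}N\le S(1-e^{-y})(1+5\eta y).\tag{5}$$
This gives (2), because $N\ge T$. It also gives (3). Indeed, $Sy(\lambda')\le-\ln\mathbb E_{\mathbb P}e^{-\lambda'N}$ for all $\lambda'>0$, with equality at $\lambda'=\lambda$. Hence $Sy'(\lambda)=\mathbb E_{\mathbb Q}N$ if the derivative exists.

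**Step 1: Reduction to the jumps.** Let $Y_t=\ln M_t+\lambda t$ and $\Delta_t=Y_{t+1}-Y_t$. Since $Y_0=-\ell(\lambda)$ and $Y_N=\lambda T$, we have $\sum_{t<N}\Delta_t=Sy$. The supermartingale property of $1/M_t$ gives $\mathbb E_{\mathbb Q}[e^{-\Delta_t}\mid\mathcal F_t]\le e^{-\lambda}$ on $\{t<N\}$.

Let $j(x)=x-1+e^{-x}$, which is nonnegative and convex. Then
$$(1-e^{-\lambda})\,\mathbb E_{\mathbb Q}N\le\mathbb E_{\mathbb Q}\sum_{t<N}(1-e^{-\Delta_t})=Sy-\mathbb E_{\mathbb Q}\sum_{t<N}j(\Delta_t).\tag{6}$$

**Step 2: Visited states lose value at a rate close to $\lambda$.** The process $u_{T-t}(X_t)$ is a $\mathbb P$-supermartingale. So $R_t=u_{T-t}(X_t)/M_t$ is a $\mathbb Q$-supermartingale, and $R_0\le\eta^3$. Let $\sigma$ be the first $t\le N$ with $R_t>\eta^2/2$, or $\infty$ if there is none. Then $\sigma>0$, and the maximal inequality gives $\mathbb Q[\sigma<\infty]\le2\eta$.

For $k\ge0$ and $w=e^{-\lambda k}$, we have $\phi(x+k)\le w\phi(x)+(1-w)\mathbb I[x\le T]$ for all $x$. Taking expectations and maximizing over policies gives
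$$U_{t+k}(s)\le w\,U_t(s)+(1-w)\,u_{T-t}(s).$$
For $t<\sigma$, it follows that
$$\frac{U_{t+k}(X_t)}{M_t}\le w+(1-w)\frac{\eta^2}2\le\max\{w^{1-\eta},\ \eta\}.\tag{7}$$
To check the last inequality, note that the middle expression is at most $\eta$ if $w<\eta/2$. Otherwise it is at most $w(1+\eta(1-w))\le w^{1-\eta}$.

**Step 3: There are few records.** Let $\tilde Y_t=Y_t-\eta\lambda\min\{t,T\}$. Call $t$ a *record* if $t\le N$, $t<\sigma$, and $\tilde Y_t>\tilde Y_{t'}$ for all $t'<t$. Time $0$ is a record.

Suppose that $t<t'$ are records at the same non-goal state $s$. Then $t<T$, since otherwise $\tilde Y_{t'}=\tilde Y_t$. With $k=\min\{t',T\}-t$, we have
$$0<\tilde Y_{t'}-\tilde Y_t=\ln\frac{U_{t+k}(s)}{M_t}+(1-\eta)\lambda k.$$
By (7), this forces $M_{t'}\le U_{t+k}(s)\le\eta M_t$.

The successive records at $s$ are stopping times. By the maximal inequality for $1/M$, each is followed by another with conditional $\mathbb Q$-probability at most $\eta$. So the expected number of records at $s$ is at most $1/(1-\eta)$.

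At the goal, $R_t=1$ for $t\le T$. Hence the goal can set a record only at time $N$.

Let $\mathcal R$ be the set of $t\ge0$ such that $t+1$ is a record. We add one possible record for the goal and remove the record at time $0$. This gives
$$\mathbb E_{\mathbb Q}|\mathcal R|\le\frac S{1-\eta}\le(1+2\eta)S.$$

**Step 4: The records cover almost the whole distance.** For $t\in\mathcal R$, the jump $\Delta_t$ is positive and is at least the increase in the running maximum of $\tilde Y$. On $\{\sigma=\infty\}$, these increases add up to at least
$$\tilde Y_N-\tilde Y_0=Sy-\eta\lambda T\ge(1-\eta)Sy.$$
Therefore $\mathbb E_{\mathbb Q}\sum_{t\in\mathcal R}\Delta_t\ge(1-3\eta)Sy$.

By convexity, $j(x)\ge j'(y)x-(yj'(y)-j(y))$, and $0\le yj'(y)-j(y)\le yj'(y)$. Summing over $\mathcal R$ and using $j\ge0$ for the other steps,
$$\begin{aligned}\mathbb E_{\mathbb Q}\sum_{t<N}j(\Delta_t)&\ge(1-3\eta)Syj'(y)-(1+2\eta)S\big(yj'(y)-j(y)\big)\\&\ge Sj(y)-5\eta Syj'(y).\end{aligned}$$
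Since $y-j(y)=j'(y)=1-e^{-y}$, substituting into (6) proves (5). ∎

### B.2 Proof of Theorem 4

The claim is trivial at the goal, and by continuity we may assume $p<1$. Let $q=q(p)<S/H$, and put
$$L=I_T(q)=\ln\frac1{\Phi(p)},\qquad\eta=10^{-4}(1+L)^{-4}.$$
We show that $u_T(s_0)\ge\eta^3e^{-L-1}$, which is the claim. Suppose not.

**Step 1: Two values of $\lambda$.** Let $G(\lambda)=\ln\big(1+(e^\lambda-1)/q\big)$. For $t\in\{T,H\}$, differentiation shows that
$$I_t(q)=\max_{\lambda\ge0}\{SG(\lambda)-\lambda t\},\tag{8}$$
with the maximum at $e^\lambda=t(1-q)/(t-S)>1$.

Let $\lambda_0>0$ be the maximizer for $t=H$. Since
$$e^{-Sy(\lambda_0)}=\max_\pi\mathbb E_\pi e^{-\lambda_0\max\{\tau,T\}}\ge e^{-\lambda_0H}p=e^{-SG(\lambda_0)},$$
we have $y(\lambda_0)\le G(\lambda_0)$. By (8), $\ell(\lambda_0)\le L$.

The function $e^{-\ell}$ is positive, convex and nonincreasing. So $\ell$ and $y$ are nondecreasing and locally Lipschitz. Also $e^{-\ell(\lambda)}\le u_T(s_0)+e^{-\lambda}$. Hence there is $\lambda_1>\lambda_0$ with $\ell(\lambda_1)=L+1$, and Lemma 5 applies to every $\lambda\le\lambda_1$. Write $y_1=y(\lambda_1)$.

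**Step 2: Bounds on $y_1$.** For $\lambda\le\lambda_1$, inequality (2) gives
$$(1-e^{-\lambda})T\le S+5\eta(L+1+\lambda T).$$
This fails at $\lambda=1$, because $S\le T/2$. Thus $\lambda_1<1$. Using $1-e^{-\lambda_1}\ge0.63\lambda_1$, the same inequality gives $\lambda_1T\le2S$. Hence $y_1\le3(L+1)$.

Since $T/(2S)\ge1$ and $\lambda_1T=Sy_1-(L+1)$, we have
$$(1-e^{-\lambda_1})T\ge2S\big(1-e^{-\lambda_1T/(2S)}\big)\ge2S(1-e^{-y_1/2})-(L+1).$$
Combining this with (2) gives
$$S(1-e^{-y_1/2})^2\le L+1+5\eta Sy_1^2.$$
Now $1-e^{-y_1/2}\ge\frac{y_1}{2+y_1}\ge\frac{y_1}{5(L+1)}$. By the choice of $\eta$, it follows that $Sy_1^2\le50(L+1)^3$.

**Step 3: Integration.** We use $\frac1{1+5\eta y}\ge1-5\eta y$ and $\frac y{1-e^{-y}}\le1+y$. Since $y'\ge0$, inequality (3) implies
$$\Big(\frac1{1-e^{-y}}-5\eta(1+y)\Big)y'\le\frac1{1-e^{-\lambda}}$$
almost everywhere on $[\lambda_0,\lambda_1]$. Integrate, and use $e^{y(\lambda_0)}-1\le(e^{\lambda_0}-1)/q$. With $a=5\eta y_1(1+y_1)$, this gives
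$$\ln(e^{y_1}-1)-a\le\ln\frac{e^{\lambda_1}-1}q .$$

Apply the increasing convex function $x\mapsto\ln(1+e^x)$ to both sides. At $x=\ln(e^{y_1}-1)$ it has value $y_1$ and slope $1-e^{-y_1}\le y_1$. Hence $y_1-ay_1\le G(\lambda_1)$. By (8) and Step 2,
$$L+1=Sy_1-\lambda_1T\le L+5\eta(1+y_1)Sy_1^2\le L+1000\,\eta\,(1+L)^4=L+0.1 .$$
This is a contradiction. ∎

## Appendix C. Missing Proofs in Section 6.2

### C.1 Proof of Lemma 6

The successive outcomes of each pair $(s,a)$ can be drawn in advance as an i.i.d. sequence. Apply Lemma 12, for every $n\le KT$, to the $S$ indicators of the next state and to the $H$ variables $r_h+V^*_{h+1}(s_{h+1})\in[0,2]$. The total failure probability is at most $2SA(S+H)KTe^{-\iota}\le\delta/2$. This gives the bound on $\xi$.

For one transition probability $x$ with estimate $\hat x$, we have $|\hat x-x|\le\sqrt{2x\iota/n}+\iota/n$. If $x\ge\iota/n$, then $(\sqrt{\hat x}-\sqrt x)^2\le(\hat x-x)^2/x\le6\iota/n$. Otherwise $(\sqrt{\hat x}-\sqrt x)^2\le|\hat x-x|\le3\iota/n$. Sum over the next state. ∎

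### C.2 Proof of Lemma 7

We absorb the variance into a quadratic function of the value. A similar device appears in Lee and Oh (2025).

Fix $(s,a)$, and drop it from the notation. Let $d^2=\sum_{s'}(\hat P_{s'}^{1/2}-P_{s'}^{1/2})^2$, and let $w\in[0,1]^S$. Coordinatewise,
$$\hat P-P=2\sqrt P\big(\sqrt{\hat P}-\sqrt P\big)+\big(\sqrt{\hat P}-\sqrt P\big)^2.$$
Centering $w$ at $Pw$ and applying the Cauchy–Schwarz inequality gives
$$|(\hat P-P)w|\le2d\sqrt{\mathbb V(P,w)}+d^2.$$
The function $\psi(x)=x+x^2$ is convex and $3$-Lipschitz on $[0,1]$. Hence
$$P\psi(w)=\psi(Pw)+\mathbb V(P,w)\ge\psi(\hat Pw)-12d^2 .$$

Let $w_h(s)$ be the probability of an alarm from step $h$ onward under $\hat P$ and $\pi$. Then $w_h=g_h+(1-g_h)\hat Pw_{h+1}$. On $\mathcal E$, either $g_h=1$ or $d^2\le b\le g_h$. In both cases,
$$\psi(w_h)\le2g_h+(1-g_h)\psi(\hat Pw_{h+1})\le14g_h+(1-g_h)P\psi(w_{h+1}).$$
By backward induction, $\psi(w_h)$ is at most $14$ times the corresponding alarm probability under $P$. Since $w_h\le\psi(w_h)$, the first claim follows.

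For the second claim, apply the first to $\min\{1,g+b\}$ and use $\mathsf C/2\le\mathsf W\le\mathsf C$. The whole argument is symmetric in $P$ and $\hat P$. ∎

### C.3 Proof of Lemma 8

Let $n^k$, $b^k$ and $\hat P^k$ be the values before episode $k$. Put $Z_k=\min\{1,\sum_{h\le T}b^k(s_h^k,a_h^k)\}$, and let $z_k=\mathsf C^{\pi^k}_{P,T}(b^k)$ be its conditional mean.

We have $b\le b^k$, and $\pi^k$ maximizes $\mathsf W^\pi_{\hat P^k,T}(b^k)$. On $\mathcal E$, two applications of Lemma 7 give, for every $\pi$,
$$\mathsf C^\pi_{P,T}(b)\le2\,\mathsf W^\pi_{P,T}(b^k)\le28\,\mathsf W^{\pi^k}_{\hat P^k,T}(b^k)\le392\,z_k .$$

Since $b^k\le12S\iota/(n^k+1)$ and $\min\{1,x\}\le2\ln(1+x)$,
$$\sum_kZ_k\le24S\iota\sum_k\sum_{s,a}\ln\frac{n^{k+1}(s,a)+1}{n^k(s,a)+1}\le24S^2A\iota^2 .$$

Finally, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\big(\sum_{k'\le k}(z_{k'}/2-Z_{k'})\big)$ is a supermartingale. With probability at least $1-e^{-\iota}\ge1-\delta/2$, we therefore have $\sum_kz_k\le2\sum_kZ_k+2\iota$. Averaging the first display over $k$ proves the lemma. ∎

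### C.4 Proof of Lemma 9

Let $g(s,a)=\min\{1,m/n(s,a)\}$. Consider the stationary MDP in which $(s,a)$ leads to a new goal state with probability $g(s,a)$, and otherwise follows $P_{s,a}$. Its reaching probabilities satisfy $\mu u_t=\max_\pi\mathsf W^\pi_{P,t}(g)$. Since $g\le\frac m{6S\iota}b$, Lemma 8 gives
$$\mu u_T\le CmSA\iota/K.$$

The hypothesis on $K$ implies $\ln(1/\Phi(p))\le\iota$. If $u_H(s)\ge p$, apply Theorem 4 with $u_H(s)$ in place of $p$. By Lemma 14(a), this gives $u_T(s)\ge c\iota^{-12}u_H(s)\Phi(p)/p$. Hence every state satisfies
$$u_H(s)\le p+C\iota^{12}\frac p{\Phi(p)}u_T(s).$$
Averaging over $\mu$ and using the hypothesis on $K$ gives $\mu u_H\le2p$.

On the event in the lemma, $\sum_{h\le H}g(s_h,a_h)\ge1$. So its probability is at most $\mathsf C^\pi_{P,H}(g)\le2\mu u_H\le4p$. ∎

## Appendix D. Missing Proofs in Section 6.3

### D.1 Proof of Lemma 10

We start with a stopping argument. Suppose that $F_h\le1$ and $F_{H+1}=0$. Suppose also that, for costs $f,g\ge0$ and $a=\pi_h(s)$,
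$$F_h(s)+f_h(s,a)\le g_h(s,a)+P'_{s,a}F_{h+1}.$$
Then
$$\mu F_1+\mathsf C^\pi_{P',H}(f)\le3\,\mathsf C^\pi_{P',H}(g).\tag{9}$$
To see this, let $\sigma$ be the first step at which the running sum of $g$ exceeds $1$, or $H+1$ if there is none. Telescoping gives
$$\mu F_1+\mathbb E\sum_{h<\sigma}f_h\le\mathbb E\sum_{h<\sigma}g_h+\mathbb P[\sigma\le H].$$
Each term on the right is at most $\mathsf C^\pi_{P',H}(g)$. Also $\mathsf C^\pi_{P',H}(f)\le\mathbb E\sum_{h<\sigma}f_h+\mathbb P[\sigma\le H]$. This proves (9).

Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. We apply (9) three times, each time together with Lemma 7.

1. Take $F=(V^*-\hat V)_+$, an optimal policy, $P'=\hat P$, $f=0$ and $g=\xi$. The hypothesis holds because $V^*\le1$ and $\hat V_h(s)\ge\min\{1,\hat r(s,a)+\hat P_{s,a}\hat V_{h+1}\}$. Hence $\mu(V_1^*-\hat V_1)\le84\,\Gamma$.

2. Take $F=\hat V-V^*$, the policy $\hat\pi$, $P'=\hat P$, $f=\mathrm{gap}$ and $g=\xi$. The hypothesis holds because $\hat V_h(s)\le\hat r(s,a)+\hat P_{s,a}\hat V_{h+1}$ for $a=\hat\pi_h(s)$. With the first step, this gives $\mathsf C^{\hat\pi}_{\hat P,H}(\mathrm{gap})\le168\,\Gamma$.

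3. Take $F=V^*-V^{\hat\pi}$, the policy $\hat\pi$, $P'=P$, $f=0$ and $g=\mathrm{gap}$. The hypothesis holds with equality. Hence
$$\mu(V_1^*-V_1^{\hat\pi})\le84\big(\mathsf C^{\hat\pi}_{\hat P,H}(\mathrm{gap})+\mathsf C^{\hat\pi}_{\hat P,H}(b)\big)\le84(168+56)\,\Gamma .\qquad∎$$

### D.2 Proof of Lemma 11

Rewards lie in $[0,1]$, so $v_h(s,a)\le2r(s,a)+2\mathbb V(P_{s,a},V^*_{h+1})$. The expected sum of the rewards is at most $1$.

For the variances, note that $0\le P_{s,a}V^*_{h+1}\le V_h^*(s)\le1$. Telescoping twice gives
$$\begin{aligned}\mathbb E\sum_{h'\ge h}\mathbb V(P_{s_{h'},a_{h'}},V^*_{h'+1})&\le\mathbb E\sum_{h'\ge h}\big(V^*_{h'}(s_{h'})^2-(P_{s_{h'},a_{h'}}V^*_{h'+1})^2\big)\\&\le2\,\mathbb E\sum_{h'\ge h}\big(V^*_{h'}(s_{h'})-P_{s_{h'},a_{h'}}V^*_{h'+1}\big)\le2.\qquad∎\end{aligned}$$

## Appendix E. Lower Bound and Explicit Rates

### E.1 Proof of Theorem 2

**The instances.** Let $p\ge\epsilon'$ attain $\Psi(\epsilon')$. Put $q=q(p)$ and $L=\ln(1/\Phi(p))$, and set
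$$m=1+\Big\lfloor\frac S{2+2L}\Big\rfloor,\qquad k=S+1-m,\qquad\theta=\frac kS\in\Big[1-\frac1{2+2L},\,1\Big].$$
The MDP has a line of $k$ waiting states, $m$ contexts and one absorbing state. That makes $S+2$ states.

The agent starts in the first waiting state. Under every action, it advances with probability $\theta q$ and otherwise stays. From the last waiting state it advances to a uniformly random context.

In context $i$, one hidden action $a_i$ gives a Bernoulli reward of mean $1/2+\gamma$. The other actions give Bernoulli rewards of mean $1/2$. The agent is then absorbed, and all other rewards are zero. The $a_i$ are independent and uniform.

**Reaching a context.** The agent acts in a context within $t$ steps with probability
$$x_t=\mathbb P[\mathrm{Bin}(t-1,\theta q)\ge k],$$
whatever its policy. For $q\le a\le1/2$, identity (4) gives
$$\mathrm{kl}(\theta a,\theta q)=\theta\int_q^a\frac{a-x}{x(1-\theta x)}\,dx\in\big[\theta^2\,\mathrm{kl}(a,q),\ \mathrm{kl}(a,q)\big],$$
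because $\theta\le\frac{1-x}{1-\theta x}\le1$ for $x\le1/2$. By Lemma 13,
$$x_T\le e^{-\theta^2L}\le e\,\Phi(p).$$

Given exactly $k$ successes in $H$ trials, the last trial is a success with probability $k/H\le1/2$. So Lemma 13 also gives
$$x_H\ge\tfrac12\,\mathbb P[\mathrm{Bin}(H,\theta q)\ge k]\ge\frac{cp}{\sqrt{\ln(e/p)}}.$$
Set $\gamma=8\epsilon/x_H$. Since $p\ge\epsilon'$, we have $\gamma\le1/4$ when the constant in $\epsilon'$ is large enough.

**Finding the hidden actions.** We use the change of measure of Auer et al. (2002). Let $\hat a_i$ be the action of the output policy in context $i$, on a fresh trajectory conditioned to act there within $H$ steps. Given the output policy, the law of $\hat a_i$ does not depend on the hidden actions. The suboptimality of that policy equals $x_H\gamma F=8\epsilon F$, where $F$ is the average over $i$ of the conditional probability that $\hat a_i\ne a_i$.

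Fix $i$ and the hidden actions of the other contexts. Compare with the instance in which all actions of context $i$ have mean $1/2$. In $K$ episodes, context $i$ is played $Kx_T/m$ times in expectation. Also $\mathrm{kl}(\frac12,\frac12+\gamma)\le4\gamma^2$. The chain rule for relative entropy and the inequalities of Pinsker and Jensen give
$$\mathbb P[\hat a_i=a_i]\le\frac1A+\sqrt{\frac{2\gamma^2Kx_T}{mA}} .$$

If $K\le mA/(32\gamma^2x_T)$, this is at most $3/4$, and so $\mathbb EF\ge1/4$. Then $\mathbb P[F>1/8]\ge1/7$, and the algorithm fails with probability more than $0.1$ on some instance. A successful algorithm therefore needs
$$K>\frac{mA\,x_H^2}{2048\,\epsilon^2x_T}\ge\frac{c\,SA}{\epsilon^2}\cdot\frac{p^2/\Phi(p)}{(1+L)\ln(e/p)} .$$
Finally, $\ln(1/p)\le L=\ln(\Psi(\epsilon')/p^2)\le\ln(\Psi(\epsilon')/\epsilon^2)$. ∎

### E.2 Proof of Corollary 3

For the lower bounds, apply Theorem 2 with $S-2$ in place of $S$. Since $\rho\le\rho_0$, this changes the explicit rates below only by constant factors.

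1. By Lemma 14(a) and (d), $1/\Phi(c\epsilon)=O((1-\rho)^{-S}/\epsilon)$. So the first term of Theorem 1 dominates in the stated range. In that range we also have $\epsilon'\le1/\Psi^*$. Lemma 14(b) and (d) then give both bounds.

2. If $\rho\le1/\sqrt S$, then $1/\Phi(1)\le\Psi^*=O(1)$. Lemma 14(c) gives $1/\Phi(c\epsilon)=O(\epsilon^{-3/2})$. Hence both terms of Theorem 1 are $O(SA/\epsilon^2)$ when $\epsilon\le1/S^2$. For the lower bounds, use $\Psi(\epsilon')\ge1/\Phi(1)\ge e^{S\chi}\ge e^{S\rho^2/2}$.

3. For constant $x\in(0,1]$, Lemma 14(c) gives
$$e^{S\chi}\le\Psi(x)\le1/\Phi(x)\le e^{S\chi+O(\sqrt S)}.$$
Apply this with $x=c\epsilon$ in Theorem 1 and with $x=\epsilon'$ in Theorem 2. ∎
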